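# Decidable and Undecidable Template Graphs for Safety of Concurrent Parameterised Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety of parameterised multi-agent systems (PMASs) with finite templates, in the model of Felli, Gianola and Montali. We consider the concurrent semantics, in which every agent that can act must act. Here their backward search may raise false alarms and has no termination guarantee. We determine how far this can be improved when the transition graphs of the agent templates are fixed, and the protocols, the environment and the goal form the input. Safety is undecidable if the graphs contain one of three simple patterns, even when all formulae are local. It is decidable for all other graphs. In particular, with a single agent template, safety is decidable for three local states and undecidable for four. The decidable graphs have polynomial cutoffs, except those with a strongly connected three-state template, whose worst-case cutoff is $2^{n^{\Theta(1)}}$ in the instance size $n$. Finally, we characterise the graphs on which every safe instance has an inductive invariant that counts agents only up to a constant.

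## 1 Introduction

A parameterised multi-agent system describes a population of unknown size by finitely many agent templates and one environment. It is safe if no population can reach an unwanted state. Felli, Gianola and Montali [9] encode PMASs as array-based systems and check safety by SMT-based backward search. For their *interleaved* semantics the search is sound and complete, and it terminates under a condition called locality. For their *concurrent* semantics they obtain less: an UNSAFE answer may be wrong, and no condition for termination is given [9, Section 5].

In this paper we ask how much of this gap any method could close. Locality turns out to be of no help. We therefore fix the graph along which agents move, which we call the *shape* of the system, and let everything else vary. For every shape we decide three questions: whether safety is decidable, whether polynomially many agents suffice to witness unsafety, and whether safety can always be proved by an invariant that counts up to a constant. Each answer can be read off the strongly connected components of the shape.

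Section 2 compares these results with earlier work. Section 3 recalls concurrent PMASs and introduces shapes. Section 4 gives the two encodings on which the proofs rest. Section 5 states the classification, and Section 6 concludes. The full proofs of the theorems are in the Appendix. We begin with a running example taken from [9].

**Example scenario.** A swarm of robots attacks a position defended by a cannon. A robot follows one of two routes, through waypoints $A_1,\dots,A_r$ or $B_1,\dots,B_r$, and then reaches the target. It can be destroyed at any waypoint, and it never moves back. The case $r=1$ is the running example of [9], and larger $r$ is used there to test scalability. Suppose that we want a tool that verifies every finite-state cannon against every robot protocol on such a map. We show that this tool exists for $r\le2$ and does not exist for $r\ge3$. If one route is removed, it exists exactly for $r\le3$.

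## 2 Related Work and Contribution

### 2.1 Parameterised verification

Emerson and Namjoshi [8] give a polynomial-space procedure for synchronous systems whose guards test which states are occupied. Eichler, Jacobs and Weil-Kennedy [7] identify a general class in which the set of occupied states is an exact abstraction. Jaber et al. [10] give sufficient conditions for decidability and small cutoffs under global synchronisation. Concurrent PMASs escape the abstraction of [7, 8], because a formula can compare indexes and so distinguish one agent from two.

The closest negative result is due to Stoilkovska, Konnov, Widder and Zuleger [14], who prove reachability undecidable for synchronous threshold automata. Eichler and Jacobs [6] prove undecidability for threshold automata with synchronous actions, and recover decidability by bounding the number of synchronous steps. Undecidability of unrestricted concurrent PMASs is thus to be expected. Our contribution is the exact boundary. We know of no earlier classification of a synchronous counting model by the graph of its processes. Classifications by communication topology exist for channel systems [2].

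Several of our tools are borrowed. Counting up to a constant is counter abstraction [13], and the prime-power encoding of counters is Minsky's [12]. Runs of populations are treated as flows in [4]. Following boundedly many agents exactly while summarising the others is the idea behind the symbolic graphs of [1, 5]. There the others are summarised by a set of states, whereas we must also count them.

### 2.2 PMAS verification

We compare our results with [9] on three points.

- **In the decidability guarantees.** We identify all shapes on which a sound and terminating procedure for the concurrent semantics exists. On the remaining shapes none exists, even for local formulae.
- **In the proof method.** Array-based model checking certifies safety by a first-order invariant. We exhibit a class of shapes on which safety is decidable although such invariants can fail to exist.
- **In the cutoffs.** For each decidable shape we bound the number of agents that must be examined, with no restriction on protocols or on the length of runs.

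## 3 Concurrent PMASs and their Shapes

A **PMAS** [9] consists of finitely many agent templates, one environment template and a set of uninterpreted relation symbols. A template has:

- a finite set of local states, one of them initial;
- variables whose values are determined by the local state;
- finite sets of local actions and synchronisation actions;
- a transition function $\delta$ from states and actions to states;
- a protocol, which gives for each action the agent formula under which it is executable.

A snapshot consists of the environment and finitely many agents of each template, each in some local state.

### 3.1 Agent formulae, runs and the reachability task

An **agent formula** is a Boolean combination of atoms $v^{[j]}=c$, $\mathsf R(v_1^{[j_1]},\dots,v_m^{[j_m]})$ and $j_1=j_2$. An index is a variable, the acting agent *self*, or the environment $e$. Index variables are existentially quantified in front. A formula is **local** if it is a disjunction of conjunctions in which every conjunct is an index (dis)equality or mentions at most one index other than $e$.

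Fix an interpretation of the relations. A concurrent transition has one of two forms.

1. Every agent, and the environment, performs an executable local action if it has one, and otherwise stays where it is.
2. The environment and at least one agent perform the same executable synchronisation action. All agents that can execute it do so, and the others stay where they are.

An **instance** is a PMAS, with explicitly listed local states, together with a goal formula. We write $n$ for its size. It is **unsafe** if, for some interpretation and some numbers of agents, a run from the initial states reaches the goal. A **cutoff** is a number $c$ such that the instance, if unsafe, has such a run with at most $c$ agents.

Let $L$ be the disjoint union of the local states of the agent templates. Up to renaming agents, a snapshot is a **configuration** $(s,x)$, where $s$ is the environment's state and $x\in\mathbb N^L$ counts agents. We write $x=_m y$ if $\min(x(q),m)=\min(y(q),m)$ for all $q$.

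**Definition 3.1.** An instance has a **threshold invariant** if there are a number $m$ and, for each interpretation, a set of configurations with the following properties. The set contains the initial configurations, is closed under transitions and avoids the goal. If it contains $(s,x)$ and $x=_m y$, then it contains $(s,y)$.

Agents in the same state are interchangeable. Hence a first-order sentence about snapshots, with at most $m$ index quantifiers and with equality as the only relation on indexes, cannot separate $(s,x)$ from $(s,y)$ when $x=_m y$. Every inductive invariant in this language that proves safety is therefore a threshold invariant.

### 3.2 Shapes

**Definition 3.2.** A **shape** is a finite directed graph $G=(L,E)$ without loops, given as a disjoint union of parts. Each part has a root from which all its states are reachable. An instance is **over** $G$ if its agent templates have these parts as state sets and these roots as initial states, and every agent transition satisfies $\delta(q,\alpha)=q$ or $(q,\delta(q,\alpha))\in E$.

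We also call the parts templates. The shape places no restriction on the environment.

A **component** is a strongly connected component of $G$, and a **sink** is a state with no outgoing edge. A **chain** is a sequence of distinct components, each with an edge to the next. Its **weight** is its total number of states. Let $\mathrm{in}(C)$ and $\mathrm{out}(C)$ be the largest weights of a chain ending in $C$ and of a chain starting in $C$, respectively.

**Definition 3.3.** A component $C$ is **central** if $\mathrm{in}(C)\ge3$ and $\mathrm{out}(C)\ge3$. A shape is **wild** if at least one of the following holds, and **tame** otherwise.

- **(W1)** A component with at least three states lies in a template with at least four states.
- **(W2)** Some chain has weight at least six.
- **(W3)** There are two central components.

Each condition implies that a central component exists. A tame shape has at most one central component, and this has at most three states.

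*Example (cont.d).* In the swarm every component is a single state, with $\mathrm{in}(A_i)=i+1$ and $\mathrm{out}(A_i)=r-i+2$. So $A_i$ and $B_i$ are central exactly when $2\le i\le r-1$, and no other state is central. For $r\le2$ there is no central component, and for $r\ge3$ the shape is wild. With one route and $r=3$, the shape is tame and $A_2$ is central.

## 4 PMASs as Programs and as Flows

### 4.1 Encoding programs

A **program** over $G$ is a finite nondeterministic flowchart with a goal point. It acts on a vector in $\mathbb N^L$, initially any vector supported on the roots. It has the following instructions, where $(p,p')\in E$, $q\in L$ and $m\in\{1,2\}$.

| Instruction | Effect |
|---|---|
| $\mathsf{all}(p,p')$ | All agents in $p$ move to $p'$. |
| $\mathsf{some}(p,p')$ | An arbitrary subset of the agents in $p$ moves to $p'$. |
| $\mathsf{swap}(p,p')$ | The contents of $p$ and $p'$ are exchanged. This requires $(p',p)\in E$. |
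| $\mathsf{flee}(p,p',q,m)$ | If $q$ holds at least $m$ agents, all agents in $p$ move to $p'$. Otherwise nothing moves. |
| $\mathsf{occupied}(q)$ | The program blocks unless $q$ holds an agent. |

**Lemma 4.1.** *Every program over $G$ translates, in polynomial time, into an instance over $G$ that reaches its goal from the same initial populations. The instance has no relations and no synchronisation actions. Its formulae are local and have at most two index variables.*

*Proof.* The environment stores the program point in a variable $\mathit{pc}$, and each agent stores its state in a variable $\mathit{loc}$. For each flowchart edge from $\ell$ to $\ell'$, the environment has an action leading to $\ell'$ and guarded by $\mathit{pc}^{[e]}=\ell$. If the instruction at $\ell$ is $\mathsf{occupied}(q)$, the guard also requires $\mathit{loc}^{[j]}=q$.

For $\mathsf{all}(p,p')$ at $\ell$, there is one agent action leading from $p$ to $p'$, guarded by
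$$\mathit{pc}^{[e]}=\ell\ \wedge\ \mathit{loc}^{[\mathit{self}]}=p.$$
The agents in $p$ must perform it, and no other agent can act. For $\mathsf{some}$ we add a second action with the same guard and no effect. For $\mathsf{swap}$ we use one action in each direction. For $\mathsf{flee}$ we add to the guard either $\mathit{loc}^{[j]}=q$ or $j\ne j'\wedge \mathit{loc}^{[j]}=q\wedge \mathit{loc}^{[j']}=q$.

Each transition then executes one instruction, and a blocked program leaves the snapshot unchanged forever. The goal formula tests $\mathit{pc}$. ∎

Agent formulae can only require the presence of agents, but programs can also test absence. Define $\mathsf{fewer}(q,m)$ to choose an edge $(p,p')$ nondeterministically and execute
$$\mathsf{flee}(p,p',q,m);\ \mathsf{occupied}(p).$$
If $q$ holds at least $m$ agents, then $p$ is emptied and the program blocks. Otherwise nothing moves, and the test can be passed provided that some agent is outside the sinks.

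### 4.2 Encoding runs

Let $k\le n$ be one more than the largest number of index variables in a formula of the instance. The **view** of $x\in\mathbb N^L$ is its componentwise minimum with $k$.

A **move** is an edge of $G$ or a pair $(q,q)$. A **flow** $f$ assigns a natural number to each move. Its source and target are
$$\mathrm{src}f(q)=\sum_{p}f(q,p),\qquad \mathrm{tgt}f(q)=\sum_p f(p,q).$$

**Definition 4.2.** A **script** of length $T\ge1$ is a sequence $v_0R_1v_1\cdots R_Tv_T$ of views $v_t$ and sets of moves $R_t$. Flows $f_1,\dots,f_T$ **fit** the script if each $f_t$ is supported on $R_t$, with $\mathrm{src}f_t=_kv_{t-1}$ and $\mathrm{tgt}f_t=_kv_t$. They **realise** it if moreover $\mathrm{tgt}f_t=\mathrm{src}f_{t+1}$ for $0<t<T$.

A realisation can be split into trajectories of individual agents. Step $t$ leads from time $t-1$ to time $t$.

A **controller** is a finite directed multigraph whose vertices carry views and whose edges carry sets of moves. It has initial and final vertices, and it accepts the scripts of the paths from the former to the latter.

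**Lemma 4.3.** *For each instance and interpretation there is a controller, with at most $n(k+1)^{|L|}$ vertices, such that the flow sequences of the nonempty runs to the goal are exactly the realisations of accepted scripts. Every realisable script of length $T$ has a realisation with at most $k|L|(T+1)$ agents.*

*Proof.* A formula involves at most $k$ agents. Its truth therefore depends only on the environment's state $s$, the view $v$ and the state of *self*.

Take the pairs $(s,v)$ as vertices. Each form of transition enabled at $(s,v)$ determines the possible next states $s'$ of the environment and a set $R$ of moves, among which agents choose independently. Add an edge labelled $R$ to $(s',v')$ for every view $v'$. A vertex is initial if $s$ is initial and $v$ is supported on roots. It is final if it satisfies the goal.

For the last claim, select for each $q$ and $t$ exactly $v_t(q)$ agents that are in $q$ at time $t$. Delete all agents that were never selected. ∎

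## 5 Verification

The results of this section are summarised below. The shape is fixed in each row, and the constants in the exponents may depend on it.

| Shape | Safety | Worst-case cutoff | Every safe instance has a threshold invariant |
|---|---|---|---|
| No central component | decidable | $n^{O(1)}$ | yes |
| Tame, central component of size 1 or 2 | decidable | $n^{O(1)}$ | no |
| Tame, central component of size 3 | decidable | $2^{n^{\Theta(1)}}$ | no |
| Wild | undecidable | no computable bound | no |

### 5.1 Undecidability

**Theorem 5.1.** *For every wild shape $G$, safety of concurrent instances over $G$ is undecidable. This holds for instances without relations or synchronisation actions, whose formulae are local and have at most two index variables.*

*Proof Sketch.* An empty state lets a program move exactly one agent, by letting some agents in and testing that there is just one. Under (W3) this gives two exact counters. Under (W1) or (W2) it gives one number that can be multiplied by fractions. Some shapes can only gain agents or only lose them, so we use an encoding of two-counter machines that never decreases the number, and run it forwards or backwards. See Appendix A.1 for the full proof. ∎

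On a wild shape, every terminating procedure whose SAFE answers are correct must therefore raise infinitely many false alarms.

### 5.2 Threshold Invariants

**Theorem 5.2.** *Every safe concurrent instance over a shape $G$ has a threshold invariant if and only if $G$ has no central component. In that case the threshold $k(|L|+1)$ suffices.*

*Proof Sketch.* Large counts in components with $\mathrm{in}\le2$ can be altered by revising the past of a run. Large counts in components with $\mathrm{out}\le2$ can be altered by revising its future. Without central components, counter abstraction is therefore exact. A central component can store a number whose parity matters. See Appendix A.2 for the full proof. ∎

### 5.3 A Condition for Decidability

**Theorem 5.3.** *For every tame shape $G$, safety of concurrent instances over $G$ is decidable. If $G$ has no component with three states, instances of size $n$ have a cutoff $n^{O(1)}$. Otherwise they have a cutoff $2^{n^{O(1)}}$, and there is a family of unsafe instances that need $2^{n^{\Omega(1)}}$ agents.*

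*Proof Sketch.* It remains to handle the central component $C$. The difficulty is that all its states can hold many agents at once. If, during a step, large groups move along a permutation of $C$, then a bounded set of agents can keep the view of $C$ constant. In any other step, König's theorem shows that all but boundedly many of the agents remaining in $C$ pass through $\max(1,|C|-1)$ bottlenecks. It suffices to count agents there. This takes one counter if $|C|\le2$, and two counters with an almost constant sum if $|C|=3$. See Appendix A.3 for the full proof. ∎

Checking Definition 3.3 gives two special cases.

**Corollary 5.4.** *Concurrent safety with one agent template is decidable for at most three local states. It is undecidable for four, already on a directed cycle. On an acyclic shape it is decidable if and only if at most one state is both the end and the start of a path with two edges.*

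*Example (cont.d).* The claims about the swarm in Section 1 follow from Corollary 5.4. For the train scenario of [9], consider trains that cycle through the states *waiting*, *in the tunnel* and *away*. One such template is tame. A fourth state, or a second template of the same shape, makes the shape wild.

## 6 Conclusions and Future Work

The partial soundness result of [9] can be replaced by a decision procedure exactly on the tame shapes. On tame shapes with a central component, such a procedure cannot rely on threshold invariants alone.

The classification concerns the worst case over all protocols and environments, so individual instances on a wild shape may still be easy. Our procedure differs from backward search, and we have not implemented it. We leave open the exact computational complexity on tame shapes. We also leave open the classification for the individual synchronisation actions that the tool of [9] adds to the formal model.

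## A Appendix

### A.1 Proof of Theorem 5.1

By Lemma 4.1 it suffices to construct programs. In all intended runs below some agent is outside the sinks, so true $\mathsf{fewer}$ tests can be passed. Where a construction draws on a pool of agents, we leave a spare agent in the pool to ensure this.

Write $a\rightleftarrows b$ if $(a,b),(b,a)\in E$. The **derived edges** form the least set that contains $E$ and is closed under applying the transposition $(a\ b)$ to both ends, whenever $a\rightleftarrows b$. Placing $\mathsf{swap}(a,b)$ before and after a program fragment conjugates its effect by this transposition. Hence $\mathsf{all}$ and $\mathsf{some}$ are available on every derived edge.

Let $q_0,\dots,q_h$ be a simple path of derived edges whose interior states are empty. Successive $\mathsf{all}$ instructions *push* the contents of $q_0$ to $q_h$. If $h\ge2$, define $\mathsf{pass}(q_0,\dots,q_h)$ as
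$$\mathsf{some}(q_0,q_1);\ \mathsf{occupied}(q_1);\ \mathsf{fewer}(q_1,2);\ \mathsf{all}(q_1,q_2);\ \dots;\ \mathsf{all}(q_{h-1},q_h).$$
Every completed execution moves exactly one agent from $q_0$ to $q_h$.

**Lemma A.1.**

*(a) A component with at least three states contains a simple cycle of at least three derived edges.*

*(b) Suppose the components of a chain have at most two states each. List its states component by component, in any order within each component. The list is a path of derived edges.*

*Proof.* (a) Suppose the component has no simple cycle of length at least three in $G$. Then each of its edges lies on a cycle of length two, so there are distinct states $a\rightleftarrows b\rightleftarrows c$. The transposition $(a\ b)$ turns $(c,b)$ into $(c,a)$, which closes the cycle $a,b,c$.

(b) Transposing within two consecutive components turns one edge between them into all possible edges from the first to the second. ∎

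**Lemma A.2.** *Suppose (W1) fails. Given central components, none reachable from another, programs can maintain one independent counter for each of them, with increment, decrement and zero test. The counter is the number of agents in one state of the component. It is initially zero, and increments draw on a pool at the root.*

*Proof.* A component with at least three states is a whole template with exactly three. By Lemma A.1 it has a derived cycle $c_0,c_1,c_2$, where $c_0$ is the root. Keep the counter in $c_2$ and keep $c_1$ empty. The increment is $\mathsf{pass}(c_0,c_1,c_2)$. The sequence
$$\mathsf{all}(c_0,c_1);\ \mathsf{all}(c_2,c_0);\ \mathsf{all}(c_1,c_2)$$
exchanges pool and counter. To decrement, exchange, increment and exchange again.

In the other templates all components have at most two states. In each component with no edge to another component, choose one state as a *bin*. In each given component $C$ choose a counter state $c$.

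A heaviest chain ending in $C$ starts in the root's component. Since $\mathrm{in}(C)\ge3$, Lemma A.1(b) gives a simple derived path with at least two edges from the root to $c$. Likewise $\mathrm{out}(C)\ge3$ gives such a path from $c$ to a bin. The interiors of these paths contain no root and no bin. They contain no other counter state, since no given component is reachable from another. So they are empty between operations, and $\mathsf{pass}$ along the two paths gives increment and decrement.

In both cases the zero test is $\mathsf{fewer}$ with $m=1$. ∎

**Lemma A.3.** *Let $X$ and $Y$ denote the numbers of agents in two states. Suppose programs over $G$ can implement:*

- *$\mathsf{move}$, which decrements $X$ and increments $Y$, and blocks if $X=0$;*
- *$\mathsf{refill}$, which turns $(X,Y)=(0,y)$ into $(y,0)$.*

*Suppose they can also do one of the following:*

1. *start from $X=Y=0$ and implement $\mathsf{add}$, which increments $Y$ from an arbitrarily large pool;*
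2. *start from an arbitrary $X$ and $Y=0$ and implement $\mathsf{drop}$, which decrements $X$ and blocks if $X=0$.*

*Then reachability of the goal is undecidable for programs over $G$.*

*Proof.* Halting of two-counter machines from zero counters is undecidable [12]. Represent counter values $i,j$ by any number $2^i3^j5^h$. A rule $(a,b,r)$ maps $am+r$ to $bm+r$ for $m\ge0$, and is undefined on other numbers. Simulate the instructions by these rules:

| | increment | decrement | zero test |
|---|---|---|---|
| first counter | $(1,2,0)$ | $(2,5,0)$ | $(2,2,1)$ |
| second counter | $(1,3,0)$ | $(3,5,0)$ | $(3,3,1)$ or $(3,3,2)$ |

The machine halts if and only if the rules lead from its initial state with value $1$ to its halting state with some value. Every rule has $a\le b$.

In case 1, set $X=1$ by $\mathsf{add};\mathsf{refill}$. Implement a rule by
$$(\mathsf{move}^a;\ \mathsf{add}^{\,b-a})^*;\ \mathsf{move}^r;\ \text{test }X=0;\ \mathsf{refill},$$
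where the star denotes nondeterministic repetition. An execution with $m$ repetitions completes only if $X$ was $am+r$, and it then leaves $X=bm+r$. Conversely, such an execution exists if the pool is large enough. Take the halting state as the goal.

In case 2, the fragment
$$(\mathsf{move}^a;\ \mathsf{drop}^{\,b-a})^*;\ \mathsf{move}^r;\ \text{test }X=0;\ \mathsf{refill}$$
implements exactly the inverse of the rule. Start in the halting state and follow the machine's edges backwards. Enter the goal from the machine's initial state after testing $X=1$.

In either case some population reaches the goal if and only if the machine halts. ∎

**Proof of Theorem 5.1.** Suppose first that (W1) holds. Lemma A.1(a) gives a simple derived cycle $c_0,\dots,c_{h-1}$, with $h\ge3$, in a template with at least four states.

*The cycle misses a state of the template.* Then some edge joins the cycle to a state $p$ outside it. Number the cycle so that this edge touches $c_1$. Keep $X$ in $c_0$ and $Y$ in $c_2$. Let $\mathsf{move}=\mathsf{pass}(c_0,c_1,c_2)$, and let $\mathsf{refill}$ push $c_2$ along the cycle to $c_0$.

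- If the edge is $(p,c_1)$, begin by pushing all agents of the template to $p$, and let $\mathsf{add}=\mathsf{pass}(p,c_1,c_2)$.
- If the edge is $(c_1,p)$, begin by pushing them to $c_0$, and let $\mathsf{drop}=\mathsf{pass}(c_0,c_1,p)$.

Lemma A.3 applies in both cases.

*The cycle covers the template.* Then $h\ge4$. Keep the pool, $X$ and $Y$ in $c_0,c_1,c_2$, with $c_0$ the root. We can rotate these three heaps by $\mathsf{all}(c_2,c_3)$, $\mathsf{all}(c_1,c_2)$ and $\mathsf{all}(c_0,c_1)$, followed by pushing $c_3$ to $c_0$. Conjugating $\mathsf{pass}(c_2,c_3,\dots,c_0)$ by rotations moves one agent from any heap to the next. By repeating this we can move one agent between any two heaps. This gives $\mathsf{move}$ and $\mathsf{add}$. For $\mathsf{refill}$, move agents from $Y$ to $X$ until $Y=0$.

Next suppose that (W1) fails and (W2) holds. The components of the heavy chain have at most two states, so there is a simple derived path $q_0,\dots,q_5$. Push the pool to $q_0$, and keep $Y$ in $q_2$ and $X$ in $q_3$. Apply Lemma A.3 with
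$$\mathsf{add}=\mathsf{pass}(q_0,q_1,q_2),\qquad \mathsf{move}=\mathsf{pass}(q_3,q_4,q_5);\mathsf{add},\qquad \mathsf{refill}=\mathsf{all}(q_2,q_3).$$

Finally suppose that only (W3) holds. Neither of the two central components is reachable from the other, since that would give a chain of weight at least six. Lemma A.2 provides two counters, so programs simulate two-counter machines directly. ∎

### A.2 Proof of Theorem 5.2

Put $K=k(|L|+1)$. Partition $L$ into three sets:

- $U$, the union of the components with $\mathrm{in}\le2$;
- $D$, the union of the components with $\mathrm{in}\ge3$ and $\mathrm{out}\le2$;
- $C$, the union of the central components.

Along an edge between distinct components, $\mathrm{in}$ increases and $\mathrm{out}$ decreases. So no edge enters $U$ and no edge leaves $D$. Chains inside $U$ or inside $D$ have weight at most two. Consequently $D$ consists of sinks, of *transient* states whose successors are all sinks, and of two-state components with no edge to or from the rest of $D$.

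For $x\in\mathbb N^D$, let $\nu(x)$ be the sum of $\max(0,k-x(s))$ over the sinks $s\in D$. Define $x\approx y$ to hold if:

1. $x=_ky$, so that $\nu(x)=\nu(y)$;
2. $x=_{k+\nu(x)}y$ on the transient states;
3. on each two-state component, the totals of $x$ and $y$ are equal or both at least $2k$.

This is an equivalence relation, and $x=_Ky$ implies $x\approx y$.

We shall use the following operation, called **uncrossing**. If all four entries of a $2\times2$ matrix over $\mathbb N$ are positive, subtract the smaller off-diagonal entry from both off-diagonal entries and add it to both diagonal entries. This preserves row and column sums, creates a zero, and does not enlarge the support.

**Lemma A.4.** *Let $x\approx y$ in $\mathbb N^D$.*

*(a) $x+z\approx y+z$ for all $z\in\mathbb N^D$.*

*(b) For every flow $f$ inside $D$ with source $x$, there is a flow $g$ with source $y$, supported within the support of $f$, such that $\mathrm{tgt}\,g\approx\mathrm{tgt}f$.*

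*Proof.* (a) Addition preserves agreement up to any threshold, and $\nu(x+z)\le\nu(x)$.

(b) Let $x'=\mathrm{tgt}f$, $\nu=\nu(x)$ and $\nu'=\nu(x')$.

*Sinks and transient states.* Agents in sinks stay there. For each sink $s$, mark $\min(x'(s),k)-\min(x(s),k)$ of the agents that arrive in $s$. This marks $\nu-\nu'$ agents in total. For each transient $q$, also mark $\min(x'(q),k+\nu')$ of the agents that stay in $q$. At most $k+\nu$ marked agents start in any one transient state $q$.

If $x(q)=y(q)$, let $g$ copy $f$ on the moves from $q$. Otherwise $x(q),y(q)\ge k+\nu$. Let $g$ keep the moves of the marked agents from $q$, and let its remaining agents in $q$ imitate an unmarked agent of $f$ that starts in $q$. If there is no such agent, then exactly $k+\nu$ marked agents start in $q$. Hence $k+\nu'$ of them stay, and we let the remaining agents stay too.

Every agent removed or added in this way ends in a state whose threshold is met without it. That threshold is $k$ for a sink and $k+\nu'$ for a transient state. So conditions 1 and 2 hold for the targets on these states.

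*A two-state component $\{a,b\}$.* If its total is below $2k$, then $x=y$ on it and we copy $f$. Otherwise put
$$\varphi(x)=\min(x(a),k)-\min(x(b),k).$$
Among vectors with total at least $2k$, the value of $\varphi$ determines the view. For each fixed such total, $\varphi$ is a nondecreasing function of $x(a)$ onto $\{-k,\dots,k\}$.

Uncross $f$ if necessary. Naming the two sources and the two targets independently, we may then assume $f(b,a)=0$. Hence $\varphi(x')\le\varphi(x)=\varphi(y)$. Choose $y'$ with the same total as $y$ and with $\varphi(y')=\varphi(x')$, taking $y'=y$ if $\varphi(x')=\varphi(x)$. Then $y'(a)\le y(a)$. Set
$$g(a,a)=y'(a),\qquad g(a,b)=y(a)-y'(a),\qquad g(b,b)=y(b).$$
These entries can be positive only if $x'(a)>0$, $x'(a)<x(a)$ and $x(b)>0$, respectively. In each case the corresponding entry of $f$ is positive. The target of $g$ is $y'$, as required. ∎

Define $\approx$ on $\mathbb N^U$ in the same way, using the reversed graph. Lemma A.4 then holds on $U$ with sources and targets exchanged. Extend $\approx$ to $\mathbb N^L$ by requiring equivalence on $U$, equivalence on $D$ and equality on $C$.

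**Lemma A.5.** *If flows $f_1,\dots,f_T$ fit a script and $\mathrm{tgt}f_t\approx\mathrm{src}f_{t+1}$ for $0<t<T$, then the script is realisable.*

*Proof.* For $t=1,\dots,T-1$ in this order, use Lemma A.4(b) to replace the part of $f_{t+1}$ inside $D$ by a flow whose source is $\mathrm{tgt}f_t$ restricted to $D$. The arrivals from outside $D$ are unchanged. By Lemma A.4(a), the class of $\mathrm{tgt}f_{t+1}$ is therefore unchanged, and the process can continue.

Then, for $t=T-1,\dots,1$, symmetrically replace the part of $f_t$ inside $U$ by a flow whose target is $\mathrm{src}f_{t+1}$ restricted to $U$. The two passes affect disjoint sets of states. They preserve views and do not enlarge supports. ∎

**Proof of Theorem 5.2.** Suppose $C=\emptyset$, and fix a safe instance and an interpretation. Take the least set of configurations that contains the initial ones and is closed under transitions and under $\approx$. It is closed under $=_K$.

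Suppose it contained a goal configuration. Since $\approx$ preserves views, either the goal holds initially, or the controller accepts a script with flows as in Lemma A.5. Both contradict safety. So the set is a threshold invariant.

Now suppose $G$ is tame and has a central component. Using the counter of Lemma A.2, consider the program
$$(\mathsf{inc};\mathsf{inc})^*;\ \mathsf{inc};\ \ell:(\mathsf{dec};\mathsf{dec})^*;\ \text{test zero};\ \text{goal}.$$
It is safe, since the counter is odd at $\ell$. An invariant with threshold $m$ must contain a reachable configuration at $\ell$ with counter $2m+1$ and a nonempty pool. It then contains the same configuration with counter $2m+2$, from which the goal is reachable. So there is no threshold invariant.

Finally suppose $G$ is wild. Candidate threshold invariants for an instance without relations can be enumerated. Each can be checked, because the candidates and the transition relation are definable in Presburger arithmetic. Runs to the goal can also be enumerated. If every safe instance had a threshold invariant, the two searches together would decide safety, contradicting Theorem 5.1. ∎

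### A.3 Proof of Theorem 5.3

Fix a tame shape and a controller. We bound the length of a shortest realisable script that the controller accepts. We use two published results.

- If a one-counter system with zero tests and $p$ states has a path between two configurations with counter zero, then it has such a path of length at most $14p^2$ [3, Theorem 2.1].
- A two-way nondeterministic finite automaton with $p$ states has an equivalent one-way nondeterministic automaton with at most $\binom{2p}{p+1}$ states [11].

Assume for now that $C\ne\emptyset$, so $C$ is a single component. If $|C|=2$, the failure of (W2) gives $\mathrm{in}(C)+\mathrm{out}(C)-2\le5$, so one of the two values is $3$. The question about scripts does not involve roots. It is unchanged if we reverse the graph, the controller and time. We may therefore assume one of the following:

- $|C|=1$;
- $|C|=2$, and every edge leaving $C$ ends in a sink;
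- $|C|=3$, and no edge enters or leaves $C$.

Fix a script. A **node** is a pair $(q,t)$ with $q\in C$ and $0\le t\le T$. It is **crowded** if $v_t(q)=k$. A **thread** is a sequence of crowded nodes $(q_s,s),\dots,(q_t,t)$, with $s\le t$ and $(q_{i-1},q_i)\in R_i$ for $s<i\le t$. Write $u\leadsto u'$ if some thread leads from $u$ to $u'$. Adding an agent along a thread changes no view.

A **sketch** is a sequence of flows $w_1,\dots,w_T$ that fits the script and satisfies $\mathrm{tgt}\,w_t\approx\mathrm{src}\,w_{t+1}$ on $U$ and on $D$. Given a sketch, a crowded node $(q,t)$ is:

- an **inlet** if $t=0$, or if $w_t(p,q)\ge K$ for some $p\in U$;
- an **outlet** if $t=T$, or if there is $(q,p)\in R_{t+1}$ with $p\in D$ such that either $w_{t+1}(q,p)\ge K$, or $p$ is a sink and $v_{t+1}(p)=k$.

Adding agents to the moves that witness an inlet or an outlet changes no $\approx$-class on $U$ or $D$.

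**Definition A.6.** A **certificate** is a sketch together with a finite multiset of threads. The start and the end of each thread are declared **free** or **tied**. Free starts are at inlets and free ends are at outlets. Tied starts and ends are at times $0<t<T$. At every node with $0<t<T$ we require
$$\mathrm{tgt}\,w_t(q)+\#\{\text{tied ends at }(q,t)\}=\mathrm{src}\,w_{t+1}(q)+\#\{\text{tied starts at }(q,t)\}.\tag{1}$$

Thus an agent passes from the sketch to a thread at a tied start, and from a thread to the sketch at a tied end.

**Lemma A.7.** *A script with a certificate is realisable.*

*Proof.* Add the moves of all threads to the sketch. For each free start at a positive time, add one agent to a move witnessing the inlet. For each free end before time $T$, add one agent to a move witnessing the outlet.

Consider a node with $0<t<T$. A thread visiting it contributes one arrival unless it has a tied start there. It contributes one departure unless it has a tied end there. By (1), arrivals and departures now balance.

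Inside $C$, only crowded nodes were affected. Outside $C$, no $\approx$-class changed. So Lemma A.5 applies. ∎

Call a thread **stored** if both its ends are tied, or if $|C|=3$. These are the threads that we shall count. Put $B=4K|L|^2$.

**Lemma A.8.** *Every realisable script has a certificate, together with a set of steps called **checkpoints**, with the following properties.*

1. *Each $w_t$ carries at most $B$ agents. At each time there are at most $B$ tied starts and at most $B$ tied ends.*
2. *Each checkpoint $t$ has $\max(1,|C|-1)$ nodes, called its **gates**, each at time $t-1$ or $t$. Every thread that makes a move in step $t$ visits one of them.*
3. *Every stored thread makes at least one move. If its end is tied, its last move is in a checkpoint.*

*Proof.* Take a realisation $f_1,\dots,f_T$, split into trajectories.

*Checkpoints and gates.* If $|C|=1$, every step $t$ is a checkpoint, and its gate is the node at time $t$. Otherwise call step $t$ *wide* if some permutation $\pi_t$ of $C$ satisfies $f_t(q,\pi_t(q))\ge K$ for all $q\in C$. The other steps are the checkpoints.

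For a checkpoint $t$, join $(p,t-1)$ to $(q,t)$ whenever $f_t(p,q)\ge K$. This bipartite graph has no perfect matching. By König's theorem it has a vertex cover with $|C|-1$ nodes, which we take as the gates.

*Watched moves.* A *block* is a maximal sequence of consecutive wide steps. Exchanging the futures of two agents that meet does not change the flows. By such exchanges, arrange that each block has $k|C|$ agents, its *escorts*, that follow the permutations $\pi_t$ throughout the block, with $k$ in each state of $C$. Afterwards, for each sink, call the first $k$ agents to occupy it *special*. Break ties arbitrarily, and take all its occupants if there are fewer than $k$.

Declare moves of individual agents *watched* by two rules.

- **(a)** If $t$ is a checkpoint or $p\notin C$, watch $\min(f_t(p,q),K)$ of the agents making the move $(p,q)$ in step $t$.
- **(b)** In a wide step, watch a move starting in $C$ if its agent is an escort of the block, is special, or is watched in the checkpoint immediately following the block.

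Let $w_t$ count the watched moves in step $t$. Its total is at most $2K|L|^2+2k|L|\le B$.

*The flows $w_t$ form a sketch.* In a checkpoint, the source and target of $w_t$ agree with those of $f_t$ up to $K$. In a wide step, the escorts give at least $k$ agents in every state of $C$ on both sides. Outside $C$, rule (a) again gives agreement up to $K$, except possibly for the target at a sink fed from $C$.

Consider such a sink. If some move into it from a state outside $C$, including its own loop, carries at least $K$ agents, then both targets are at least $k$. Otherwise all those moves are watched. With rule (b), every special agent in the sink at time $t$ is then watched in step $t$. In either case the targets agree up to $k$, which is all that $\approx$ requires of a sink.

So $w_t$ has the same views as $f_t$, and the same $\approx$-classes on $U$ and $D$. Hence the flows $w_t$ form a sketch.

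*Threads.* For each agent, take every maximal nonempty sequence of consecutive unwatched moves that visits $C$, and keep the nodes it visits. These are consecutive because $C$ is a component. They are crowded, since at a node with fewer than $k$ agents the agreement of views forces all adjacent moves to be watched. So they form a thread.

Declare its start tied if the agent reaches the first node by a watched move. Declare its end tied if the agent leaves the last node by a watched move. All other starts and ends are free. Counting the agents at a node gives (1), and property 1 follows from the bound on $w_t$.

A free start at a positive time comes from an unwatched move entering $C$. By rule (a), that move carries $K$ watched agents, so the node is an inlet. A free end before time $T$ comes from an unwatched move leaving $C$. In a checkpoint, that move carries $K$ watched agents. In a wide step, it leads to a sink and its agent is not special, so the sink holds at least $k$ agents after the step. In both cases the node is an outlet. We therefore have a certificate.

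*Properties 2 and 3.* An unwatched move inside $C$ in a checkpoint has $f_t(p,q)>K$, so it touches a gate. This gives property 2.

The unwatched sequence underlying a stored thread lies entirely in $C$, so the thread makes a move. Suppose its end is tied and its last move is in a wide step $t$. The agent is watched in step $t+1$, on a move starting in $C$. That step lies in the same block or is the checkpoint following it. In both cases rule (b) watches the agent in step $t$ as well, a contradiction. ∎

**Lemma A.9.** *If the controller of Lemma 4.3 accepts a realisable script, then it accepts one of length $n^{O(1)}$ when $|C|\le2$, and one of length $2^{n^{O(1)}}$ when $|C|=3$.*

*Proof.* Suppose first that $C=\emptyset$. Truncating all entries of a realisation at $K$ gives flows as in Lemma A.5. A finite automaton with $n^{O(1)}$ states can guess such flows along a path of the controller, which gives the bound.

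Otherwise we build a machine that guesses, step by step, an accepting path of the controller and the following data from Lemma A.8: the sketch, the checkpoints and their gates, and the numbers of tied starts and ends at each node. It also guesses how many of these belong to stored threads. It checks the sketch conditions and equation (1) in its finite control.

At time $t$, the control also keeps the sets of nodes at that time that

- can be reached by a thread from an inlet, or from a given gate of the latest checkpoint;
- can reach by a thread an outlet, or a given gate of the next checkpoint.

Sets of the first kind are updated deterministically. Sets of the second kind are guessed, and checked against the next step or the end of the script. This takes a constant number of subsets of $C$, and it suffices for all the tests of $\leadsto$ below. Since $G$ is fixed and $B=O(k)$, the control has $n^{O(1)}$ states.

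*Case $|C|\le2$.* Threads with two free ends do not occur in (1) and are discarded. For a thread with a free start and a tied end $u$, the machine checks that some inlet reaches $u$. For a thread with a tied start $u$ and a free end, it checks that $u$ reaches an outlet.

One counter holds the number of stored threads in progress. Let $g'$ be the gate of the first checkpoint after step $t$. A test involving $g'$ fails if there is no such checkpoint. At time $t$ the machine acts as follows.

1. If step $t$ is a checkpoint with gate $g$, then for each stored thread ending at a node $u$ at time $t$, it checks $g\leadsto u$ and decrements the counter. If the counter is still positive, it checks $g\leadsto g'$.
2. For each stored thread starting at a node $u$ at time $t$, it checks $u\leadsto g'$ and increments the counter.

The machine starts and accepts with counter zero. By Lemma A.8, every realisable accepted script has an accepting computation.

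Conversely, take an accepting computation and match each decrement with a distinct earlier increment. The checks provide threads from the corresponding start, through the successive gates, to the corresponding end. Concatenating them yields a certificate, so the script is realisable by Lemma A.7. By [3] there is an accepting computation of length $n^{O(1)}$.

*Case $|C|=3$.* All threads are stored. Free starts occur only at time $0$, and free ends only at time $T$. Counters $\kappa_1,\kappa_2$ hold the numbers of threads assigned to the gates $g'_1,g'_2$ of the next checkpoint. A thread that visits both gates is assigned to either one. If no checkpoint remains, read $u\leadsto g'_j$ as saying that $u$ reaches some node at time $T$.

Initially $\kappa_j$ is arbitrary if some inlet reaches $g'_j$, and zero otherwise. At time $t$ the machine acts as follows.

1. If step $t$ is a checkpoint with gates $g_1,g_2$, then for each tied end $u$ at time $t$, it chooses $i$ with $g_i\leadsto u$ and decrements $\kappa_i$.
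2. If step $t$ is a checkpoint, it then redistributes the remaining units. It sends $m_{ij}$ units from counter $i$ to counter $j$, where $m_{ij}>0$ requires $g_i\leadsto g'_j$.
3. For each tied start $u$ at time $t$, it chooses $j$ with $u\leadsto g'_j$ and increments $\kappa_j$.

The final counter values are unconstrained. Lemma A.8 gives an accepting computation for every realisable accepted script. Conversely, following each unit of an accepting computation through its gates gives a thread, and these threads form a certificate.

By uncrossing the matrix $(m_{ij})$ and numbering the next gates suitably, we may assume $m_{21}=0$ or $m_{12}=0$. In the first case the redistribution is implemented as follows, and the second case is symmetric.

- Check that $\kappa_2=0$ or $g_2\leadsto g'_2$.
- If $g_1\leadsto g'_2$, move any number of units, one at a time, from $\kappa_1$ to $\kappa_2$.
- Check that $\kappa_1=0$ or $g_1\leadsto g'_1$.

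By (1), the number
$$N=\kappa_1+\kappa_2+\sum_{q\in C}\mathrm{src}\,w_{t+1}(q)$$
is the same after every time $t<T$ has been processed. Throughout the computation, the difference $d=N-\kappa_1-\kappa_2$ lies between $0$ and $2B$, so it can be kept in the control.

The machine is therefore simulated by a two-way nondeterministic finite automaton on the word $1^N$, with its head at position $\kappa_1$. To test whether $\kappa_2=0$, it checks whether exactly $d$ letters remain to the right of the head. This automaton has $p=n^{O(1)}$ states. By [11], if it accepts any word, it accepts one with $N<4^p$. A shortest accepting computation on that word has at most $p(N+2)$ steps, which bounds the length of the script it guesses. ∎

**Proof of Theorem 5.3.** If the goal holds in an initial configuration, $k|L|$ agents suffice. Otherwise fix an interpretation under which the instance is unsafe. Lemmas 4.3 and A.9 give a run to the goal with at most $k|L|(T+1)$ agents, where $T$ is bounded as in Lemma A.9. This proves both upper bounds.

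Only the restriction of an interpretation to the finitely many values of template variables matters. Safety is therefore decided by examining finitely many interpretations and all populations up to the cutoff.

For the lower bound, suppose that a template is a component with three states. Take a derived cycle $c_0,c_1,c_2$ with root $c_0$, and keep $X$ in $c_0$ and $Y$ in $c_2$. Let $\mathsf{move}=\mathsf{pass}(c_0,c_1,c_2)$ and $\mathsf{refill}=\mathsf{all}(c_2,c_0)$. Consider the program that executes $\mathsf{occupied}(c_0)$, then
$$(\mathsf{move}^d)^*;\ \mathsf{fewer}(c_0,1);\ \mathsf{refill}$$
for $d=2,\dots,h$ in turn, and then enters its goal. It reaches the goal exactly when the number of agents of this template is a positive multiple of $\mathrm{lcm}(1,\dots,h)$. By Chebyshev's estimate, this least common multiple is $2^{\Omega(h)}$. The instance given by Lemma 4.1 has size polynomial in $h$, so it needs $2^{n^{\Omega(1)}}$ agents. ∎
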